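# A Reference Profile Approach to Global Stability of Rotating Channel Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the global stability limit of a spanwise-rotating channel flow can lie below its linear stability limit, for streamwise constant perturbations. We answer this for all Couette–Poiseuille profiles, nonzero rotation rates and spanwise periods. If the Rayleigh discriminant is nonnegative, both limits are infinite. If it is negative in a wall layer of thickness $\delta$, the limits differ by at most a factor $C\log^{5/4}(1+2/\delta)$, with $C$ absolute. In the stable range that we certify, the flow is input-to-state stable and its nonlinear induced $\mathcal L^2$-norm, suitably weighted, is within an absolute factor of the linear one. The proof uses non-polynomial storage functionals built from a stable reference profile. For rotating Poiseuille flow, the global stability limit is $(2-Ro)^{-5/2+o(1)}$ as $Ro\uparrow2$ and is infinite for $Ro\ge2$, whereas weighted energies certify only a bounded range of Reynolds numbers.

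## I. INTRODUCTION

A laminar flow attracts perturbations of every size below a Reynolds number $Re_G$, and first becomes linearly unstable at a Reynolds number $Re_L\ge Re_G$. The second number comes from an eigenvalue problem. Lower bounds on the first require a Lyapunov functional, and the kinetic energy usually gives a poor one [1].

Streamwise constant flows allow more freedom, since the streamwise and cross-stream energies can be weighted separately. Joseph and Hung [2] introduced such functionals. Ahmadi, Valmorbida and Papachristodoulou [3] (see also [4]) turned them into convex tests for exponential stability, induced $\mathcal L^2$-norms and input-to-state stability (ISS), allowing a polynomial laminar profile and a Coriolis force. In their example, rotating Couette flow, the certified Reynolds number diverges as the rotation number approaches the edge of the unstable range. This depends on the shear being constant, so that one weight cancels the production term everywhere.

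Polynomial Lyapunov functionals of higher degree were proposed in [5]. They have been applied to a periodic rotating Couette flow [6] and to spanwise constant Couette and Poiseuille flows [7]–[9], where they exceed the energy limit by moderate factors. For rotating flows with curved profiles, the inviscid criterion of Bradshaw and Pedley [10], [11] and linear computations [12]–[14] indicate that fast rotation suppresses streamwise rolls. The energy limit hardly responds to rotation [14]. We know of no earlier result showing that this suppression holds for rolls of arbitrary amplitude.

In this paper, we ask whether the agreement between global and linear stability seen in the example of [3] survives curvature of the profile. We show that it does, up to a logarithm, although weighted energies cannot detect it. Let the Rayleigh discriminant have minimum $-\Phi<0$ and be negative in a layer of thickness $\delta$, and let $L$ be the spanwise period. We prove that
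$$
\frac{Re_*}{5000\log^{5/4}(1+2/\delta)}\le Re_G\le Re_L\le C\,Re_*,\qquad Re_*=\frac{1}{\min(\delta,L)^2\sqrt\Phi}.
$$
If there is no such layer, then $Re_G=\infty$. The lower bound comes with ISS and with an induced $\mathcal L^2$-norm bound of optimal order.

Our functional has the form of the available potential energy of Holliday and McIntyre [15]. Functionals of this energy–Casimir type were used for inviscid symmetric stability in [16], and the effect of diffusion on available potential energy was studied in [17]. They require a stable equilibrium, which we do not have. We therefore form the potential energy of a different, stable *reference profile*, and absorb the mismatch by a nonlinear Hardy-type inequality (Lemma 3). The scaling of $Re_L$ is familiar from computations for counter-rotating cylinders [18]. Our uniform upper bound on it uses totally nonnegative kernels, which Barkovskii and Yudovich [19] applied to that problem.

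Section II describes the model. Section III constructs the storage functionals, and Section IV proves the main theorem. Section V treats rotating Poiseuille flow, and Section VI concludes.

**Notation:** $\|\cdot\|$ is the $\mathcal L^2$ norm on the flow domain $\Omega$, or on $(0,2)$ for functions of one variable. Single integrals without limits are over $(0,2)$. We write $f_\pm=\max(\pm f,0)$. The letters $c,C$ denote positive absolute constants, which may change from line to line. For functions vanishing at both walls we use the Poincaré inequality in the form $2\|f\|^2\le\|\nabla f\|^2$.

## II. Preliminaries

### A. Flow Model

We use the model of [3]. The walls are at $x_2=\pm1$. Perturbations are independent of $x_1$, are $L$-periodic in $x_3$, and vanish at the walls. The laminar flow is $\boldsymbol U=U(x_2)\vec e_1$. With $\nu=1/Re$ and a body force $\boldsymbol d$, the perturbation satisfies $\nabla\cdot\boldsymbol u=0$ and
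$$
\partial_t\boldsymbol u=\nu\nabla^2\boldsymbol u-\boldsymbol u\cdot\nabla\boldsymbol u-\boldsymbol u\cdot\nabla\boldsymbol U-\nabla p+F\boldsymbol u+\boldsymbol d,\qquad
F=\begin{bmatrix}0&Ro&0\\-Ro&0&0\\0&0&0\end{bmatrix}.\tag{1}
$$
The unforced laminar profiles are those with $U''$ constant, that is, the Couette–Poiseuille flows. We assume $Ro\ne0$. For $Ro=0$ the cross-stream flow decouples, and weighted energies give global stability at every $Re$ [2], [3].

The *Rayleigh discriminant*
$$
N=Ro\,(Ro-U')
$$
is affine. Choose the sign in $x=1\pm x_2\in(0,2)$ so that $N$ is nondecreasing in $x$, and set
$$
z=x_3,\qquad w=\pm u_2,\qquad \boldsymbol v=(w,u_3),\qquad b=\mp Ro\,u_1 .
$$
Likewise set $\boldsymbol f=(\pm d_2,d_3)$ and $f_0=\mp Ro\,d_1$. On $\Omega=(0,2)\times(\mathbb R/L\mathbb Z)$, system (1) becomes
$$
\begin{aligned}
\partial_t\boldsymbol v+\boldsymbol v\cdot\nabla\boldsymbol v+\nabla p&=\nu\nabla^2\boldsymbol v+b\,\vec e_x+\boldsymbol f,\qquad\nabla\cdot\boldsymbol v=0,\\
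\partial_tb+\boldsymbol v\cdot\nabla b+Nw&=\nu\nabla^2b+f_0 .
\end{aligned}\tag{2}
$$
Incompressibility and the wall conditions give $\int_0^Lw\,dz=0$ for every $x$.

As for the planar Navier–Stokes equations [20], square integrable data and locally square integrable forces give a unique global weak solution. On bounded time intervals it lies in $C_t\mathcal L^2\cap\mathcal L^2_tH^1_0$, it satisfies the energy equality for $\boldsymbol v$, and $\partial_tb\in\mathcal L^2_tH^{-1}$.

Let $N_\infty=\max|N|$. If $N$ takes negative values, let $\delta\in(0,2]$ be the length of the interval $\{N<0\}$, which adjoins the wall $x=0$, and define
$$
\Phi=-N(0),\qquad \ell=\min(\delta,L),\qquad \Lambda=\log(1+2/\delta),\qquad Re_*=\frac1{\ell^2\sqrt\Phi}.\tag{3}
$$

### B. Stability and Input-State Properties

For $m>0$ we use the norm
$$
|\boldsymbol u|_m^2=\frac{Ro^2}{m}\|u_1\|^2+\|u_2\|^2+\|u_3\|^2=\frac{\|b\|^2}{m}+\|\boldsymbol v\|^2 .
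$$

**Definition 1.**

A. The flow is *globally exponentially stable* if there are $C_0,\psi>0$ such that every solution with $\boldsymbol d\equiv0$ satisfies $\|\boldsymbol u(t)\|\le C_0e^{-\psi t}\|\boldsymbol u(0)\|$.

B. The *induced $\mathcal L^2$-norm* $\gamma_m$ is the least $\gamma$ such that $\int_0^\infty|\boldsymbol u|_m^2dt\le\gamma^2\int_0^\infty|\boldsymbol d|_m^2dt$ for all $\boldsymbol d$, of any amplitude, when $\boldsymbol u(0)=0$. We write $\gamma_m^{\rm lin}$ for the same quantity for the linearized system.

C. The flow is *ISS with rate $\psi$ and gain $\Gamma$* in $|\cdot|_m$ if, for some $C_0$, every solution satisfies
$$
|\boldsymbol u(t)|_m\le C_0e^{-\psi t}|\boldsymbol u(0)|_m+\Gamma\sup_{\tau\le t}|\boldsymbol d(\tau)|_m .
$$

Fix $U$, $Ro$ and $L$. Let $Re_G$ be the infimum of the Reynolds numbers at which property A fails. Let $Re_L$ be the infimum of those at which the linearization of (1) has an eigenvalue with positive real part. The estimate in A passes to the linearization on letting the amplitude tend to zero, so $Re_G\le Re_L$.

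**Remark 1.** Both limits refer to streamwise constant perturbations. The restriction is necessary for our results, because spanwise rotation does not affect Tollmien–Schlichting waves [13].

## III. Storage Functionals from Reference Profiles

In this section $N$ may be any bounded function of $x$.

Call $\xi\in H^1_0(0,2)$ a *displacement* if $y(x)=x+\xi(x)$ takes values in $[0,2]$. The map $y$ need not be monotone. For a Lipschitz function $n$ on $[0,2]$, put
$$
\Theta(x)=\int_0^xn,\qquad \beta=\Theta(y)-\Theta(x),\qquad D_n(\xi)=\int\xi'\beta'\,dx .
$$

**Definition 2.** Let $n$ be Lipschitz and positive on $[0,2]$, with $m=\max n$. Let $0<h\le2$, $0<\kappa\le\min n$ and $K\ge1$. We call $n$ a *reference profile with constants $(h,\kappa,K)$* if every displacement satisfies
$$
\kappa\int_0^h\xi'^2dx\le D_n(\xi),\qquad m\|\xi\|^2+\frac{\|\beta'\|^2}{m}\le K\,D_n(\xi).\tag{4}
$$

If $q>0$, then $qn$ is a reference profile with constants $(h,q\kappa,K)$.

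Given a reference profile, let $\lambda=1/(2Km)$. Let $Y:\mathbb R\to\mathbb R$ be the continuous function that equals $\Theta^{-1}$ on $[0,\Theta(2)]$ and has slope $\lambda$ elsewhere. Our storage functional is
$$
S(\boldsymbol u)=\frac12\|\boldsymbol v\|^2+\iint_\Omega\int_0^{b}\big[Y(\Theta(x)+s)-x\big]\,ds\,d\Omega .\tag{5}
$$
Since $\lambda\le Y'\le1/\kappa$ and $Y(\Theta(x))=x$,
$$
\frac1{4K}|\boldsymbol u|_m^2\le S(\boldsymbol u)\le\frac m{2\kappa}|\boldsymbol u|_m^2 .\tag{6}
$$

The next result says that $S$ is a storage functional whenever $n$ is close enough to $N$.

**Proposition 1.** *Let $n$ be a reference profile with constants $(h,\kappa,K)$, with $n=N$ on $(h,2)$. Suppose that*
$$
\rho:=\min\Big\{\int x\,|n-N|\,dx,\ \frac{L^2}{4\pi^2}\sup|n-N|\Big\}\le\nu\sqrt\kappa .\tag{7}
$$
*Then every solution of (2) satisfies, for almost every $t$,*
$$
\frac{dS}{dt}\le-\frac{\nu}{8K}\max\big\{S,\ 2|\boldsymbol u|_m^2\big\}+\frac{4K}{\nu}|\boldsymbol d|_m^2 .\tag{8}
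$$

*Proof.* Let $\theta=\Theta(x)+b$, and let $\hat\theta$ be the point of $[0,\Theta(2)]$ nearest to $\theta$. Define
$$
y=\Theta^{-1}(\hat\theta),\quad \xi=y-x,\quad \beta=\hat\theta-\Theta(x),\quad e=\theta-\hat\theta,\quad g=Y(\theta)-x=\xi+\lambda e .
$$
Then $b=\beta+e$ and $|e|\le|b|$. The functions $\xi,\beta,e,g$ belong to $H^1_0(\Omega)$, and $\xi(\cdot,z)$ is a displacement for almost every $z$.

*Step 1: the balance law.* The function $g$ is Lipschitz in $(b,x)$ and vanishes at $b=0$. By mollification in time, the second term of (5) is therefore absolutely continuous, with derivative $\langle\partial_tb,g\rangle$. The second equation of (2) reads
$$
\partial_tb+\boldsymbol v\cdot\nabla\theta=\nu\nabla^2b+(n-N)w+f_0 .
$$
The term $Y(\theta)\,\boldsymbol v\cdot\nabla\theta$ integrates to zero. Hence
$$
\iint g\,\boldsymbol v\cdot\nabla\theta=-\iint x\,\boldsymbol v\cdot\nabla\theta=\iint w\theta=\iint wb ,
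$$
which cancels the production term in the energy equality for $\boldsymbol v$.

Almost everywhere, $\nabla y=0$ on $\{e\ne0\}$ and $\nabla e=0$ on $\{e=0\}$. Thus $\iint\nabla\xi\cdot\nabla e=-\iint\partial_xe=0$. We obtain
$$
\frac{dS}{dt}=-\nu\|\nabla\boldsymbol v\|^2-\nu\mathcal D-\nu\lambda\iint\nabla e\cdot\nabla b+\iint(n-N)\,w\,(\xi+\lambda e)+\iint(\boldsymbol f\cdot\boldsymbol v+f_0g),\tag{9}
$$
where
$$
\mathcal D=\iint\nabla\xi\cdot\nabla\beta=\int_0^LD_n(\xi(\cdot,z))\,dz+\iint n(y)(\partial_z\xi)^2 .
$$
Write $[\varphi]^2=\iint_{x<h}(\partial_x\varphi)^2+\|\partial_z\varphi\|^2$. Since $\partial_z\beta=n(y)\partial_z\xi$, the inequalities (4) give
$$
\kappa[\xi]^2\le\mathcal D,\qquad m\|\xi\|^2\le K\mathcal D,\qquad\|\nabla\beta\|^2\le Km\mathcal D .\tag{10}
$$

*Step 2: absorbing the mismatch.* For $\varphi\in H^1_0(\Omega)$,
$$
\Big|\iint(n-N)w\varphi\Big|\le\rho\,\|\nabla\boldsymbol v\|\,[\varphi].
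$$
For the first entry of the minimum in (7), use $\varphi(x,z)^2\le x\int_0^h(\partial_x\varphi)^2dx$ for $x\le h$, and the same bound for $w$. For the second entry, use that $w$ has zero mean in $z$, together with Wirtinger's inequality.

By (7), (10), $\kappa\le m$ and $\lambda m\le\frac12$, it follows that
$$
\Big|\iint(n-N)w\xi\Big|\le\frac\nu2\|\nabla\boldsymbol v\|^2+\frac\nu2\mathcal D,\qquad
\lambda\Big|\iint(n-N)we\Big|\le\frac\nu4\|\nabla\boldsymbol v\|^2+\frac{\nu\lambda}2\|\nabla e\|^2 .
$$
Moreover, $2\nabla e\cdot\nabla b=|\nabla e|^2+|\nabla b|^2-|\nabla\beta|^2$, and $\lambda\|\nabla\beta\|^2\le\mathcal D/2$ by (10). Substituting into (9),
$$
\frac{dS}{dt}\le-\frac\nu4\mathcal E+\iint(\boldsymbol f\cdot\boldsymbol v+f_0g),\qquad \mathcal E=\|\nabla\boldsymbol v\|^2+\mathcal D+\frac{\|\nabla b\|^2}{Km}.\tag{11}
$$

*Step 3: coercivity.* The Poincaré inequality, (10) and $|e|\le|b|$ give
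$$
|\boldsymbol u|_m^2\le\frac K2\mathcal E,\qquad \|\boldsymbol v\|^2+m\|g\|^2\le2K\mathcal E .
$$
Since $Y$ is increasing, $S\le\|\boldsymbol v\|^2+\iint bg$, which is at most $K\mathcal E$ by Cauchy–Schwarz. The input term in (11) is at most
$$
|\boldsymbol d|_m\sqrt{2K\mathcal E}\le\frac\nu8\mathcal E+\frac{4K}\nu|\boldsymbol d|_m^2 .
$$
This proves (8). ∎

**Corollary 1.** *Under the hypotheses of Proposition 1:*

I) *the flow is globally exponentially stable;*

II) *$\gamma_m\le4K\,Re$;*

III) *the flow is ISS in $|\cdot|_m$ with rate $1/(16K\,Re)$ and gain $12K^{3/2}Re$.*

*Proof.* By (8) and Grönwall's inequality,
$$
S(t)\le e^{-\nu t/(8K)}S(0)+32K^2Re^2\sup_{\tau\le t}|\boldsymbol d(\tau)|_m^2 .
$$
With (6), this gives I and III. For II, integrate (8) from $S(0)=0$, using the second entry of the maximum. ∎

**Remark 2.** For constant $n$, and states with $e=0$, the functional (5) equals $\frac12|\boldsymbol u|_n^2$. This is the weighted energy of [2], [3]. A non-constant $n$ acts as a weight that varies across the channel, and the form (5) prevents it from producing cubic advection terms.

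## IV. Stability Limits for Couette–Poiseuille Flows

We return to affine $N$ and state the main result.

**Theorem 1.** *Let $U''$ be constant, $Ro\ne0$ and $L>0$. Put $M=N_\infty+Re^{-2}$.*

I) *Suppose that either $N\ge0$ on $[0,2]$, or*
$$
Re\le\frac{Re_*}{5000\,\Lambda^{5/4}} .\tag{12}
$$
*Then the flow is globally exponentially stable. It is ISS in $|\cdot|_M$ with rate $1/(3200\,Re)$ and gain $C\,Re$. Moreover,*
$$
\frac4{\pi^2}Re\le\gamma_M^{\rm lin}\le\gamma_M\le3300\,Re .\tag{13}
$$

II) *There is an absolute constant $C$ such that, if $N$ takes negative values and $Re\ge C\,Re_*$, the linearization of (1) has a positive real eigenvalue.*

**Corollary 2.** *If $N\ge0$, then $Re_G=Re_L=\infty$. Otherwise both limits are finite, and*
$$
c\,\Lambda^{-5/4}Re_L\le Re_G\le Re_L .
$$

The corollary is immediate from the theorem. To prove the theorem, we first construct reference profiles.

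### A. Reference Profiles

For a displacement $\xi$, write
$$
I=\int\xi'^2dx,\qquad Q=\int y\,\xi'^2dx .
$$

**Lemma 1.** *For every displacement, every Lipschitz $n$, every $x_1\in[0,2]$ and every $\alpha>0$,*
$$
D_n(\xi)=\int n(y)\xi'^2dx-\int\big[n(y)-n(x)-n'(x)\xi\big]dx,\tag{14}
$$
$$
\|\xi\|^2\le8Q,\tag{15}
$$
$$
-\alpha\,\xi(x_1)\le Q+\frac{\alpha^2}4\log\Big(1+\frac8\alpha\Big).\tag{16}
$$

*Proof.* We have
$$
\beta'=n(y)\xi'+n(y)-n(x).\tag{17}
$$
Since $y(0)=0$ and $y(2)=2$, we have $\int n(y)y'=\int n(x)$, and so $\int n(y)\xi'=\int[n(x)-n(y)]$. Also $-\int n(x)\xi'=\int n'(x)\xi$. This proves (14).

Next, $\int\xi^2\xi'=0$. Hence $\|\xi\|^2=\int\xi^2y'=-2\int y\xi\xi'\le2\|\xi\|\sqrt{2Q}$, which is (15).

Finally, the inequality $yy'^2+(y+\alpha)\ge2\sqrt{y(y+\alpha)}\,y'$ can be rearranged as
$$
y\,\xi'^2\ge\alpha\xi'-\big(\sqrt{y+\alpha}-\sqrt y\big)^2y' .
$$
Integrating over $(x_1,2)$ gives
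$$
Q\ge-\alpha\xi(x_1)-\int_{y(x_1)}^2\big(\sqrt{s+\alpha}-\sqrt s\big)^2ds .
$$
The last integrand is at most $\alpha^2/(4s+\alpha)$, and (16) follows. ∎

**Lemma 2.** *If $n_0>0$ and $q\ge0$, then $n=n_0+qx$ is a reference profile with constants $(2,n_0,25)$.*

*Proof.* By (14), $D_n=n_0I+qQ$, which gives the first inequality in (4). With $m=n_0+2q$, the Poincaré inequality and (15) give $D_n\ge\frac m{16}\|\xi\|^2$. By (17),
$$
\|\beta'\|\le\sqrt{mD_n}+\tfrac m2\|\xi\|\le3\sqrt{mD_n}.
$$
The second inequality in (4) follows with $K=16+9$. ∎

When the unstable layer is thin, we need a positive $n$ that agrees with $N$ outside a slightly thicker layer. Such an $n$ cannot be concave, so the last integral in (14) works against us. The next lemma controls it for displacements of every size.

**Lemma 3.** *Let $0<\delta\le1/30$ and $h=12\,\delta\sqrt\Lambda$. Then*
$$
n(x)=x-\delta+\tfrac12(h-x)_+
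$$
*is a reference profile with constants $(h,\,h/24,\,200)$.*

*Proof.* Here $\Lambda\ge\log61>4$, and $\delta\sqrt\Lambda$ increases with $\delta$. Hence $24\delta\le h\le1$. Put $a=h-2\delta$, so that $\frac{11}{12}h\le a\le h$. Then
$$
2n=a+x+(x-h)_+,\qquad \min n=a/2\ge h/24,\qquad m=2-\delta\in[1,2].
$$
Let $\omega=(h-y)_+$, so that $0\le\omega\le h$ and $\omega(2)=0$. Write $D=D_n(\xi)$. Formula (14) gives
$$
2D\ge Q+aI-R,\qquad R=\int_0^h(y-h)_+dx+\int_h^2\omega\,dx .\tag{18}
$$
We first prove that
$$
2D\ge\frac Q2+\frac h{12}\int_0^h\xi'^2dx .\tag{19}
$$

*Step 1: the inner interval.* Let $I_\pm=\int_0^h((\xi_\pm)')^2dx$, so that $\xi_\pm^2\le hI_\pm$ on $[0,h]$. Since $(y-h)_+=(\xi-(h-x))_+$,
$$
\int_0^h(y-h)_+dx\le\frac12\max_{[0,h]}\xi_+^2\le\frac h2I_+ .
$$
Put $\omega_0=\omega(h)=\xi_-(h)$. Then $\omega_0^2\le hI_-$, and
$$
2D\ge Q+\Big(a-\frac h2\Big)I_++aI_-+J,\qquad J=\int_h^2(a\xi'^2-\omega)\,dx .\tag{20}
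$$

*Step 2: two pointwise bounds.* For $0\le s\le a$, let $\phi(s)=a-\sqrt{a(a-s)}$, so that $2\phi-\phi^2/a=s$. This function is convex, with $\phi(0)=0$ and $\int_0^a\phi=a^2/3$. By convexity and rescaling, $\int_0^s\phi\le s^2/3$ for $s\le a$.

We claim that, almost everywhere,
$$
a\xi'^2-\omega\ge2\phi(\omega)\omega'\quad\text{where }\omega\le a,\tag{21}
$$
$$
a\xi'^2-\omega\ge2a\omega'-2\delta .\tag{22}
$$
Both are trivial on $\{\omega=0\}$, where $\omega'=0$ almost everywhere. On $\{\omega>0\}$ we have $\xi'=-(1+\omega')$. There (21) follows from $a(1+\omega')^2\ge2\phi(\omega)(1+\omega')-\phi(\omega)^2/a$. Inequality (22) follows from $(1+\omega')^2\ge1+2\omega'$ and $\omega\le a+2\delta$.

*Step 3: the outer interval.* Suppose first that $\omega\le a$ on $[h,2]$. Then (21) gives $J\ge-\frac23\omega_0^2\ge-\frac23hI_-$. Since $a-\frac23h\ge\frac h4$, (20) implies (19).

Otherwise, let $x_1\in(h,2)$ be the last point at which $\omega=a$, so that $y(x_1)=2\delta$. Use (22) on $(h,x_1)$ and (21) on $(x_1,2)$ to get
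$$
J\ge2a(a-\omega_0)-2\delta(x_1-h)-\tfrac23a^2 .
$$
Now $x_1-h\le-\xi(x_1)$. Thus (16) with $\alpha=4\delta$ yields
$$
2\delta(x_1-h)\le\frac Q2+2\delta^2\Lambda=\frac Q2+\frac{h^2}{72}.\tag{23}
$$
Furthermore, $aI_-\ge\frac h{12}I_-+\frac56\omega_0^2$ and $\frac56\omega_0^2-2a\omega_0\ge-\frac65a^2$. Inserting these bounds into (20),
$$
2D\ge\frac Q2+\frac h{12}(I_++I_-)+\frac2{15}a^2-\frac{h^2}{72}.
$$
The last two terms have a positive sum, so (19) holds in this case too.

*Step 4: conclusion.* Inequality (19) contains the first inequality of (4). With (15), it also gives $Q\le4D$ and $\|\xi\|^2\le32D$.

For $x>h$ we have $\omega=(-\xi-(x-h))_+$, so $\int_h^2\omega\le\frac12\max\xi_-^2$. Since $\xi$ vanishes at both ends, $\max\xi_\pm^2\le\int\xi_\pm|\xi'|$. With Step 1, this gives $R\le\frac12\|\xi\|\sqrt I$. By (18),
$$
a^2I\le2aD+\tfrac12a\sqrt I\,\|\xi\|\le2D+\tfrac12a^2I+\tfrac18\|\xi\|^2,
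$$
and hence $a^2I\le12D$. Finally, $n(y)\le a/2+y$ and $|n(y)-n(x)|\le|\xi|$. By (17),
$$
\|\beta'\|\le\tfrac a2\sqrt I+\sqrt{2Q}+\|\xi\|\le(\sqrt3+\sqrt8+\sqrt{32})\sqrt D .
$$
Therefore $m\|\xi\|^2+\|\beta'\|^2/m\le(64+105)D\le200D$. ∎

### B. Proof of Theorem 1, Item I

In each of four cases we exhibit a reference profile with $K=200$ that satisfies the hypotheses of Proposition 1. The first three cases use Lemma 2, with $h=2$.

*Case 1: $N\ge0$.* Take $n=N+\nu^2/4$. Then $\kappa\ge\nu^2/4$ and $\rho\le\nu^2/2$, so (7) holds.

*Case 2: $N_\infty\le\nu^2/16$.* Take $n=\kappa=\nu^2/16$. Then $\rho\le4n=\nu\sqrt\kappa$.

In the remaining cases, $N$ takes negative values, $N_\infty>\nu^2/16$, and (12) holds.

*Case 3: $\delta>1/30$.* Take $n=\kappa=N_\infty$. Then $\rho\le N_\infty\min(2,L)^2$. Since $N$ is affine, $N_\infty\le2\Phi/\delta$. Also $\min(2,L)\le2\ell/\delta$, and $2/\delta\le30\sqrt\Lambda$ because $\delta\sqrt\Lambda$ is increasing. Hence
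$$
\frac\rho{\nu\sqrt\kappa}\le\Big(\frac2\delta\Big)^{5/2}\frac{Re}{Re_*}\le30^{5/2}\Lambda^{5/4}\frac{Re}{Re_*}\le1 .
$$

*Case 4: $\delta\le1/30$.* Here $N=q(x-\delta)$ with $q=\Phi/\delta$. Take $q$ times the profile of Lemma 3. Then $n-N=\frac q2(h-x)_+$ and $\kappa=qh/24$, so that $\rho\le\frac{qh}{12}\min(h,L)^2$. Hence
$$
\frac\rho{\nu\sqrt\kappa}\le Re\,\sqrt{qh}\,\min(h,L)^2\le\Big(\frac h\delta\Big)^{5/2}\frac{Re}{Re_*}=12^{5/2}\Lambda^{5/4}\frac{Re}{Re_*}\le1 .
$$

In all four cases $M/17\le m\le M$, so $|\cdot|_M\le|\cdot|_m\le\sqrt{17}\,|\cdot|_M$. Corollary 1 now gives global exponential stability, the ISS estimate, and $\gamma_M\le800\sqrt{17}\,Re\le3300\,Re$.

Letting the amplitude of $\boldsymbol d$ tend to zero on finite time intervals gives $\gamma_M^{\rm lin}\le\gamma_M$. For the lower bound, the force $\boldsymbol d=s(t)\sin(\pi x/2)\vec e_3$ produces $\boldsymbol u=r(t)\sin(\pi x/2)\vec e_3$, where $\dot r=-\frac{\pi^2\nu}4r+s$. This scalar system has induced norm $4Re/\pi^2$. ∎

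**Remark 3.** Case 1 extends to any profile maintained by a steady force for which $N$ is Lipschitz, nonnegative and concave. For $n=N+\nu^2/4$, (14) then gives $D_n\ge\nu^2I/4$. By (17), (4) holds with some $K$ depending on $N$ and $Re$. Corollary 1 therefore applies at every Reynolds number.

### C. Proof of Theorem 1, Item II

Let $k$ be the smallest multiple of $2\pi/L$ with $k\ge1/\delta$. Then $k\le8/\ell$. Put $A=k^2-d^2/dx^2$ and $r=k^2Re^2$. We seek a solution of the linearized system of the form
$$
(w,\ u_3,\ b)=e^{\nu\mu t}\big(W\cos kz,\ -k^{-1}W'\sin kz,\ B\cos kz\big),\qquad\mu>0 .
$$
Eliminating the pressure gives
$$
\nu(\mu+A)AW=k^2B,\qquad\nu(\mu+A)B=-NW,
$$
with $W=W'=B=0$ at both walls.

For $\mu\ge0$, let $G_\mu$ be the inverse of $\mu+A$ with Dirichlet conditions, followed by the inverse of $(\mu+A)A$ with clamped conditions. The problem becomes
$$
W+rG_\mu(N_+W)=rG_\mu(N_-W).\tag{24}
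$$
The kernel of $G_\mu$ is continuous and totally nonnegative (Appendix A).

*Step 1: reduction to a positive operator.* Let $d\sigma=rN_+dx$, which is supported in $[\delta,2]$. The Fredholm determinant of $1+rG_\mu N_+$ is
$$
\Delta=\sum_{j\ge0}\frac1{j!}\int G_\mu\binom{s_1\cdots s_j}{s_1\cdots s_j}\,d\sigma^{\otimes j}\ \ge1 .
$$
Hence $H_\mu=(1+rG_\mu N_+)^{-1}G_\mu$ exists. By Fredholm's formula, its kernel is
$$
H_\mu(x,x')=\frac1\Delta\sum_{j\ge0}\frac1{j!}\int G_\mu\binom{x\ \,s_1\cdots s_j}{x'\ s_1\cdots s_j}\,d\sigma^{\otimes j}.
$$
Permuting the $s_i$ does not change these determinants. If $x,x'\le\delta$, both points lie to the left of every $s_i$, so every determinant is nonnegative.

Thus $T_\mu f=rH_\mu(N_-f)|_{[0,\delta]}$ defines a compact positive operator on $C[0,\delta]$. It depends continuously on $\mu$ in norm. As $\mu\to\infty$, the Dirichlet inverse has norm at most $1/\mu$ on $C[0,2]$. The clamped inverse stays bounded, as one sees by testing its equation with the solution. Therefore $\|T_\mu\|\to0$.

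*Step 2: the spectral radius at $\mu=0$.* On $[0,\delta/2]$, let $s=2x/\delta$, $\tau=s(1-s)$ and $\varphi=\tau^6$. We have $|\partial_s^2\varphi|\le C\tau^4$, $|\partial_s^4\varphi|\le C\tau^2$ and $\partial_s^6\varphi\ge720-C\tau$. With $\tilde k=k\delta/2\ge1/2$, Young's inequality gives
$$
A^3\varphi\le(2/\delta)^6\big[\tilde k^6\tau^6+C(\tilde k^4\tau^4+\tilde k^2\tau^2+\tau)-720\big]\le Ck^6\varphi .
$$
On this interval $N_-\ge\Phi/2$. Since $k\le8/\ell$, once $Re/Re_*$ exceeds a suitable absolute constant we have
$$
A^3\varphi\le\tfrac r2N_-\varphi\quad\text{on }[0,\delta/2].
$$

Let $f\ge0$. Then $T_0f\ge0$, and $A^3T_0f=rN_-f$ on $(0,\delta)$. The function $\varphi$ and its first five derivatives vanish at $0$ and $\delta/2$, so
$$
r\int_0^{\delta/2}N_-\varphi\,f=\int_0^{\delta/2}(T_0f)\,A^3\varphi\le\frac r2\int_0^{\delta/2}N_-\varphi\,T_0f .
$$
Iterating from $f=1$ gives $\|T_0^j\|\ge2^j$. The spectral radius of $T_0$ is therefore at least $2$.

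*Step 3: conclusion.* By continuity, $T_\mu$ has spectral radius $1$ for some $\mu>0$. The Krein–Rutman theorem (Appendix B) gives $f\ne0$ with $T_\mu f=f$. Then $W=rH_\mu(N_-f)$ is a nonzero solution of (24), and $\nu\mu$ is the required eigenvalue. ∎

## V. Example: Rotating Poiseuille Flow

Let $U=1-x_2^2$, $Ro\ge1$ and $L\ge1$. Then $N=Ro\,(Ro+2x_2)$, which is nonnegative exactly when $Ro\ge2$. In units of the bulk velocity, this is the rotation number $3$ near which simulations of rotating channel flow relaminarize [13].

Let $Re_W$ be the supremum of the Reynolds numbers at which some weighted energy
$$
k_1\|u_1\|^2+k_2\big(\|u_2\|^2+\|u_3\|^2\big),\qquad k_1,k_2>0,
$$
is nonincreasing along all unforced solutions. No stability test based on the functionals of [2]–[4] can succeed beyond $Re_W$.

**Corollary 3.**

I) *If $Ro\ge2$, the flow is globally exponentially stable and ISS at every Reynolds number. For $Re\ge1$, its unweighted induced $\mathcal L^2$-norm lies between $4Re/\pi^2$ and $6600\,Re$.*

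II) *If $1\le Ro<2$, then*
$$
\frac{c\,(2-Ro)^{-5/2}}{\log^{5/4}\big(1+\frac4{2-Ro}\big)}\le Re_G\le Re_L\le C\,(2-Ro)^{-5/2}.
$$

III) *For all $Ro\ge1$, we have $Re_W\le C$.*

*Proof.* I) Apply Theorem 1, noting that $\frac14\le Ro^2/M\le1$ when $Re\ge1$.

II) Here $\ell=\delta=1-Ro/2$ and $\Phi=Ro\,(2-Ro)$. Thus $Re_*=4Ro^{-1/2}(2-Ro)^{-5/2}$, and Theorem 1 applies.

III) Up to a positive factor, a weighted energy is $\frac12|\boldsymbol u|_n^2$ for a constant $n>0$. At a smooth state with $b=snw$, $s\in\mathbb R$, its time derivative is
$$
-\nu\|\nabla\boldsymbol v\|^2-\nu ns^2\|\nabla w\|^2+s\iint(n-N)w^2 .
$$
If this is nonpositive for all $s$, then
$$
\Big|\iint(n-N)w^2\Big|\le2\nu\sqrt n\,\|\nabla\boldsymbol v\|\,\|\nabla w\| .
$$
Fix an even bump function $\chi$ supported in $(-\frac12,\frac12)$ and a multiple $k\in[1,8]$ of $2\pi/L$. Take $w=\chi(x-x_0)\cos kz$ and $u_3=-k^{-1}\chi'(x-x_0)\sin kz$. Since $N$ is affine, we obtain
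$$
|n-N(x_0)|\le C\nu\sqrt n\qquad\text{for }x_0=\tfrac12\text{ and }x_0=\tfrac32 .
$$
The two values of $N(x_0)$ differ by $2Ro$, so $Ro\le C\nu\sqrt n$. Either inequality also gives $\sqrt n\le\sqrt{N_\infty}+C\nu\le\sqrt3\,Ro+C\nu$. Hence $1\le C\nu(\sqrt3+C\nu)$, which bounds $Re$. ∎

Thus $Re_G/Re_W\to\infty$ as $Ro\uparrow2$, while $\log Re_G/\log Re_L\to1$.

## VI. CONCLUSIONS AND FUTURE WORK

### A. Conclusions

For streamwise constant perturbations of rotating Couette–Poiseuille flow, the inviscid criterion $N\ge0$ is necessary and sufficient for global stability at all Reynolds numbers. When it fails, the unstable wall layer determines both the global and the linear stability limit, up to a constant and a power of the logarithm of its thickness. In the certified range, forces of arbitrary amplitude are amplified by at most an absolute multiple of the linear induced norm.

System (2) also describes planar convection at unit Prandtl number with uniform internal heating and prescribed wall temperatures. Theorem 1 therefore applies to that problem of penetrative convection as well.

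### B. Future Work

We do not know whether the factor $\Lambda^{5/4}$ is necessary. The logarithm originates in (23), which concerns states in which $y$ is close to zero at a distance greater than $h$ from the wall.

We have not optimized the numerical constants. Since $D_n$ is linear in $n$, a numerical search over reference profiles may give useful bounds at moderate Reynolds numbers. Nonnegative discriminants that are not concave are not covered by Remark 3 and remain to be studied.

## Appendix

### A. Totally Nonnegative Kernels

For a kernel $G$, write
$$
G\binom{x_1\cdots x_j}{x_1'\cdots x_j'}=\det\big[G(x_i,x'_l)\big]_{i,l=1}^j ,
$$
with the empty determinant equal to $1$. The kernel is *totally nonnegative* if all these determinants are nonnegative whenever both lists are increasing. By the Cauchy–Binet formula, compositions of such kernels are totally nonnegative.

**Lemma 4** (Krein; see [21] and [22, Ch. 10]). *Let $\varrho_0,\dots,\varrho_{2j}$ be smooth positive functions on a compact interval. Consider the operator*
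$$
f\mapsto(-1)^j\varrho_0\frac d{dx}\varrho_1\frac d{dx}\cdots\frac d{dx}(\varrho_{2j}f)
$$
*with $f=f'=\dots=f^{(j-1)}=0$ at both ends. Its Green's function is continuous and totally nonnegative.*

For real $\alpha$ we have $\frac d{dx}-\alpha=e^{\alpha x}\frac d{dx}e^{-\alpha x}$. Hence, for $\mu\ge0$, the lemma applies to $\mu+A$ with $j=1$ and to $(\mu+A)A$ with $j=2$.

### B. Compact Positive Operators

The spectral radius is continuous, in the operator norm, on the compact operators of a Banach space. We also use the following form of the Krein–Rutman theorem.

**Lemma 5** ([23]). *Let $T$ be a compact operator on $C[0,\delta]$ that maps nonnegative functions to nonnegative functions. If its spectral radius is positive, then the spectral radius is an eigenvalue with a nonnegative eigenfunction.*
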